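# ON $L_p$-EMBEDDINGS OF METRIC DIVERGENCES

Claude

*Autonomous unpublished manuscript*

Vajda (2009) studied a family of $\phi$-divergences $\mathcal D_\alpha$, $\alpha\in\mathbb R$, whose powers $\mathcal D_\alpha^{1/\max\{2,\alpha\}}$ are metrics. For $\alpha\le2$ these metrics are known to be Hilbertian. We determine how far metricity can be strengthened in this direction when $\alpha>2$, on observation spaces with an infinite $\sigma$-algebra. The metric $\mathcal D_\alpha^{1/\alpha}$ embeds isometrically into $L_\alpha$. For $1\le p<\alpha$, no function of $\mathcal D_\alpha$ embeds isometrically into $L_p$ unless it is constant on the nonzero values of $\mathcal D_\alpha$. We also show that on such spaces every metric divergence has a power which is an $L_p$-distance: if $D_\phi^{1/q}$ is a metric, $q\ge1$, then $D_\phi^{1/p}$ embeds isometrically into $L_p$ for all $p\ge p_0(q)$. An example shows that $p_0(q)\ge2q$ when $q>1$.

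*Keywords:* metric divergences, Hilbertian metrics, isometric embedding, $L_p$-spaces, Kafka condition

*AMS Subject Classification:* 94A17, 62B10, 46B85

## 1. INTRODUCTION

Let $\mathbb P$ be the set of probability measures on a measurable space $(\mathcal X,\mathcal A)$. Throughout the paper $\mathcal A$ is infinite, so that $\mathbb P$ contains a copy of every finite probability simplex. We consider convex functions $\phi$ on $(0,\infty)$ satisfying

$$\phi(t)=t\phi(1/t),\qquad \phi(1)=0<\phi(t)\ \text{ for } t\ne1,\qquad \phi(0):=\lim_{t\downarrow0}\phi(t)<\infty. \tag{1}$$

The function $\psi(x,y)=y\phi(x/y)$ extends continuously to $[0,\infty)^2$. The $\phi$-divergence is

$$D_\phi(P,Q)=\int\psi\Big(\frac{dP}{d\mu},\frac{dQ}{d\mu}\Big)\,d\mu, \tag{2}$$

where $\mu$ dominates $P$ and $Q$. Its range is $[0,2\phi(0)]$, and all these values are attained by Bernoulli pairs.

**Remark 1.** Conditions (1) exclude no divergence having a metric power. Symmetry allows $\phi(t)$ to be replaced by $[\phi(t)+t\phi(1/t)]/2$, and $\phi(0)<\infty$ is Csiszár's necessary condition [3], [17, Theorem A.2].

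We are interested in a property stronger than the triangle inequality. For $1\le p<\infty$, a kernel $K$ on a set $E$ is said to be *of class* $\mathcal C_p$ if

$$K(a,b)=\|Ta-Tb\|_p^p\qquad\text{for all } a,b\in E, \tag{3}$$

where $T$ maps $E$ into the real space $L_p$ over some measure space. Thus $D_\phi\in\mathcal C_p$ means that $D_\phi^{1/p}$ *embeds isometrically into* $L_p$. The following standard properties will be used repeatedly.

**(a)** *Closedness.* A kernel is of class $\mathcal C_p$ if its restrictions to all finite sets are ([2], [6, Chapter 3]). On a finite set, $\mathcal C_p$ is the closed convex cone generated by the kernels $|a_i-a_j|^p$, $a_i\in\mathbb R$. Hence the class is preserved by substitutions, nonnegative combinations, pointwise limits and convergent integrals with respect to positive measures.

**(b)** *Hilbertian kernels.* If $B$ is a real positive definite (that is, semidefinite) kernel, then $B(a,a)+B(b,b)-2B(a,b)$ is of class $\mathcal C_2$. If $K\in\mathcal C_2$ and $0<s\le p/2$, then $K^s\in\mathcal C_p$. This combines Schoenberg's theorem [16] with the Gaussian embedding of Hilbert space into $L_p$.

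**(c)** *Nesting.* If $p\le r$, then $\mathcal C_p\subset\mathcal C_r$. Indeed, the kernel $|a-b|^p$ on $\mathbb R$ is of class $\mathcal C_r$ by **(b)**, and it can be integrated by **(a)** (cf. [13]).

**(d)** *Scalar reduction.* If $\psi\in\mathcal C_p$ on $(0,\infty)$, then $D_\phi\in\mathcal C_p$ on $\mathbb P$. This follows from **(a)** and (2), since finitely many measures have a common dominating measure.

**Example 1.** The Matusita function $\phi(t)=|1-t^{1/p}|^p$ gives $\psi(x,y)=|x^{1/p}-y^{1/p}|^p$, which is visibly of class $\mathcal C_p$. The cases $p=1$ and $p=2$ are the total variation and the squared Hellinger distance.

The present paper shows that, after passing to a suitable power, every metric divergence has a representation of this kind. For the family of Vajda [17] with $\alpha>2$ it finds the least possible $p$.

## 2. $L_p$-METRIC DIVERGENCES

We first review the earlier results. Kafka, Österreicher and Vincze [10] proved that, for $q\ge1$, the power $D_\phi^{1/q}$ is a metric whenever

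$$\frac{(1-t^{1/q})^q}{\phi(t)}\quad\text{is nonincreasing on }(0,1). \tag{4}$$

Extending Österreicher and Vajda [15], Vajda [17] applied this *Kafka condition* to the divergences $\mathcal D_\alpha=D_{\phi_\alpha}$, where

$$\phi_\alpha(t)=\frac{\operatorname{sign}\alpha}{1-\alpha}\Big[(1+t^{1/\alpha})^\alpha-2^{\alpha-1}(1+t)\Big],\qquad\alpha\ne0,1, \tag{5}$$

and

$$\phi_0(t)=\frac{|t-1|}2,\qquad \phi_1(t)=t\ln t+(1+t)\ln\frac2{1+t}.$$

Up to constant factors, $\alpha=-1,0,1,2$ give the Le Cam, total variation, Jensen–Shannon and Hellinger divergences. Vajda showed that $\mathcal D_\alpha^{1/\max\{2,\alpha\}}$ is a metric, and remarked that stronger inequalities were not ruled out. Later work on metric powers includes De Ponti [5] and Okamura [14].

For $\alpha\le2$ much more than metricity holds. By the methods of Fuglede [7], Fuglede and Topsøe [8], and Hein and Bousquet [9], the metric $\sqrt{\mathcal D_\alpha}$ is Hilbertian. These results do not cover $\alpha>2$, and we know of no isometric $L_p$-representation for that range in the literature. Our first theorem supplies one and shows that the target space cannot be improved.

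**Theorem 1.** Let $\mathcal A$ be infinite.

**(i)** If $\alpha\in\mathbb R$ and $p\ge\max\{2,\alpha\}$, then $\mathcal D_\alpha^{1/p}$ embeds isometrically into $L_p$. In particular, for $\alpha>2$ Vajda's metric $\mathcal D_\alpha^{1/\alpha}$ is an $L_\alpha$-distance.

**(ii)** Let $\alpha>2$ and $1\le p<\alpha$. Let $g:[0,2\phi_\alpha(0)]\to[0,\infty)$ be any function such that

$$g(\mathcal D_\alpha(P,Q))=\|TP-TQ\|_p\qquad\text{for all }P,Q\in\mathbb P$$

for some map $T:\mathbb P\to L_p$. Then $g$ is constant on $(0,2\phi_\alpha(0)]$.

No continuity or monotonicity is required of $g$. The case $\alpha\le2$ of (i) is the known one, included for completeness. For $p=2$, part (ii) is analogous to the absence of nontrivial positive definite functions of the norm on infinite-dimensional $L_\alpha$, $\alpha>2$ [2].

**Remark 2.** Part (ii) cannot be detected by bi-Lipschitz invariants. For $\alpha\neq0$ the ratio $\phi_\alpha(t)/(1-\sqrt t)^2$ lies between two positive constants. Hence the powers $\mathcal D_\alpha^{\pi}$, $0<\pi\le1/2$, embed into Hilbert space with distortion tending to $1$ as $\pi\downarrow0$. Nevertheless, for $\alpha>2$ none of them embeds isometrically into any $L_p$ with $p<\alpha$.

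## 3. SUPPLEMENT AND PROOFS

The next theorem concerns arbitrary divergences. It contains the lower bound behind Theorem 1 and a general embedding result. It also shows that the agreement of the metric exponent with the $L_p$-exponent in Theorem 1 is not a consequence of the Kafka condition.

**Theorem 2.** Let $\mathcal A$ be infinite.

**(i)** Suppose that $\phi$ satisfies (1), that $1\le p<\infty$, and that

$$\limsup_{t\downarrow0}\frac{\phi(0)-\phi(t)}{t^{1/\max\{2,p\}}}=\infty. \tag{6}$$

If $g\ge0$ and $g(D_\phi)$ embeds isometrically into $L_p$, then $g$ is constant on $(0,2\phi(0)]$.

**(ii)** For every $q\ge1$ there is $p_0(q)<\infty$ with the following property. If $\phi$ satisfies (1) and $D_\phi^{1/q}$ is a metric on $\mathbb P$, then $D_\phi^{1/p}$ embeds isometrically into $L_p$ for all $p\ge p_0(q)$.

**(iii)** For every $q>1$ there is $\phi$ satisfying (1) and the Kafka condition (4) such that $D_\phi\notin\mathcal C_p$ for all $1\le p<2q$. Consequently $p_0(q)\ge2q$.

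*Proof of Theorem 1.* **(i)** By **(c)** and **(d)** it suffices to show that $\psi\in\mathcal C_{\max\{2,\alpha\}}$ on $(0,\infty)$. For $\alpha=0$ we have $\psi=|x-y|/2\in\mathcal C_1$. Otherwise substitute $x=u^\alpha$ and $y=v^\alpha$.

Let $\alpha\le2$. Then $-\partial_u\partial_v\psi=|\alpha|(u+v)^{\alpha-2}$. This kernel is constant for $\alpha=2$, and is a positive mixture of the kernels $e^{-su}e^{-sv}$ for $\alpha<2$. Hence $\psi\in\mathcal C_2$ by Theorem A.1 (i).

Let $2<\alpha\le4$. Then $(\alpha-1)\psi=|u-v|^\alpha+K$, where

$$K(u,v)=2^{\alpha-1}(u^\alpha+v^\alpha)-(u+v)^\alpha-|u-v|^\alpha$$

is the defect in Clarkson's inequality. It vanishes on the diagonal, and

$$-\partial_u\partial_vK=\alpha(\alpha-1)\big[(u+v)^{\alpha-2}-|u-v|^{\alpha-2}\big].$$

The bracket equals $4uv$ if $\alpha=4$. Otherwise it is a positive multiple of $\int_0^\infty\sin(su)\sin(sv)\,s^{1-\alpha}ds$. So $K\in\mathcal C_2$ by Theorem A.1 (i), and $\psi\in\mathcal C_\alpha$ by **(a)** and **(c)**.

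Let $\alpha>4$. Then $\psi=\max\{u,v\}^\alpha\Phi(z)$, where $z=\min\{u,v\}/\max\{u,v\}$ and $\Phi(z)=\phi_\alpha(z^\alpha)$. We have $-\Phi'(z)=(1-z)A(z)$ for

$$A(z)=\frac{\alpha}{\alpha-1}\cdot\frac{(1+z)^{\alpha-1}-(2z)^{\alpha-1}}{1-z}=\alpha\int_0^1\big(s+(2-s)z\big)^{\alpha-2}ds.$$

The integral shows that $A\in C^2[0,1]$ and that $A''$ is nondecreasing. The quotient gives

$$A(z)=\frac\alpha{\alpha-1}\Big[1+\alpha z+\Big(\alpha+\tbinom{\alpha-1}2\Big)z^2+o(z^2)\Big],$$

so $0<2A'(0)\le A''(0)$. Theorem A.2 now yields $\psi\in\mathcal C_\alpha$.

**(ii)** For $\alpha>2$ we have $\phi_\alpha(0)-\phi_\alpha(t)\sim\frac{\alpha}{\alpha-1}t^{1/\alpha}$ as $t\downarrow0$. Thus (6) holds for $p<\alpha$, and Theorem 2 (i) applies. □

*Proof of Theorem 2.* **(i)** Put $G=g^p$, so that $G(D_\phi)\in\mathcal C_p$. By **(c)** we may assume $p\ge2$. Let $T$ represent $G(D_\phi)$ as in (3). Put

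$$\Delta=2\phi(0),\qquad \kappa(t)=\phi(0)(1+t)-\phi(t)\quad\text{for }0\le t\le1.$$

The function $\kappa$ increases from $0$ to $\Delta$, and $\kappa(t)\ge\phi(0)-\phi(t)$. Hence (6) implies

$$s^{1/p}\kappa(1/s)\to\infty\quad\text{along a subsequence of } s=2^k+1,\ k=1,2,\dots \tag{7}$$

For such an $s$, take a projective plane of order $s-1$. It has $n=s^2-s+1$ points, $n$ lines, and $s$ points on each line. Let $M$ be its incidence matrix. If $U_i$ is uniform on the line $i$ and $\delta_j$ is the unit mass at the point $j$, then

$$D_\phi(U_i,\delta_j)=\Delta-\kappa(1/s)M_{ij}.$$

Given $0<\theta<1$ and $d\in[\theta\Delta,\Delta]$, choose $P_0,Q_0$ on two further points so that $\theta\Delta+(1-\theta)D_\phi(P_0,Q_0)=d$. Define

$$P_i=\theta U_i+(1-\theta)P_0,\qquad Q_j=\theta\delta_j+(1-\theta)Q_0.$$

Then $D_\phi(P_i,Q_j)$ equals $d$ if $M_{ij}=0$, and equals $d'=d-\theta\kappa(1/s)$ if $M_{ij}=1$.

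Let $\Gamma=\max\{G(d),G(d')\}$. After a translation making $TP_1=0$, all the vectors $TP_i$, $TQ_j$ have norm at most $2\Gamma^{1/p}$. The left-hand side of (14) in Theorem A.3 for these vectors is $(1-s/n)|G(d)-G(d')|$, and $s/n\le1/2$. Therefore

$$|G(d)-G(d')|\le C's^{-1/p}\max\{G(d),G(d')\}, \tag{8}$$

where $C'$ depends only on $p$.

Now fix $0<a<b\le\Delta$ and put

$$L=\Big\lceil\frac{\Delta(b-a)}{a\,\kappa(1/s)}\Big\rceil,\qquad\theta=\frac{b-a}{L\,\kappa(1/s)}\le\frac a\Delta .$$

Apply (8) with $d=a+k(b-a)/L$ for $k=1,\dots,L$. For large $s$, each of $G(a)$, $G(b)$ is then at least $(1-C's^{-1/p})^L$ times the other. By (7), $Ls^{-1/p}\to0$ along the subsequence. Hence $G(a)=G(b)$.

**(ii)** Normalize $\phi(0)=1$ and put $F(h)=\phi(e^{-h})$. Then

$$\psi(x,y)=\max\{x,y\}F(|\ln x-\ln y|).$$

We decompose $F$ into the blocks of Theorem A.4, one for each dyadic scale. Sums over scales are familiar from Assouad's bi-Lipschitz theorem [1], but here the decomposition must be exact. We use the bounds (17)–(20) of Theorem A.5, where $\Lambda=2^{q+1}$. The letter $C$ denotes constants depending only on $q$.

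Let $p\ge\max\{8,2q\}$ be so large that $(3/4)^{p/4}\le1/(2\Lambda)$. Define

$$N(s)=\big[1-(1-s)_+^2\big]^{p/2},\qquad \ell_j=2^{-j},\qquad a_j=F(\ell_j)\quad(j\ge0),$$

$$S(h)=\sum_{i\ge0}a_iN(h/\ell_i),\qquad \tilde S(h)=\sum_{i\ge0}a_i\sqrt{N(h/\ell_i)}.$$

*Step 1: size of $S$.* We claim that

$$S\le\tilde S\le F/\varepsilon,\qquad\text{where }\varepsilon=1/(3+2\Lambda). \tag{9}$$

The first inequality holds because $N\le1$. By (19), $\sum_{i\ge j}a_i\le3a_j$, which settles the second for $h\ge1$.

Let $\ell_j\le h\le2\ell_j$ with $j\ge1$. For $i=j-1-m$, $m\ge0$, we have $a_i\le\Lambda^{m+1}a_j$ by (17). Moreover,

$$\sqrt{N(h/\ell_i)}\le\sqrt{N(2^{-m})}\le(3/4)^{mp/4}\le(2\Lambda)^{-m}.$$

Thus $\tilde S(h)\le(3+2\Lambda)a_j\le F(h)/\varepsilon$, which proves (9). The remainder $Y=F-\varepsilon S$ therefore satisfies $0\le Y\le F$.

*Step 2: regularity of $Y$.* On $[0,1]$, writing $y=1-s$,

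$$N'(s)=py(1-y^2)^{p/4-1}\sqrt{N(s)}\le py\,e^{-py^2/8}\sqrt{N(s)}\le2\sqrt{pN(s)}.$$

The function $N'$ is log-concave on $(0,1)$, and vanishes at $0$ and on $[1,\infty)$. Hence $\int_0^s|N''|\le4\sqrt{pN(s)}$ for all $s\ge0$.

On $I_j=[\ell_j,4\ell_j]$ the terms of $S$ with $i\ge j$ are constant. Consequently,

$$\varepsilon\int_{I_j}|S''|\le\frac{4\sqrt p}{\ell_j}\,\varepsilon\tilde S(4\ell_j)\le\frac{4\sqrt p}{\ell_j}F(4\ell_j).$$

By (20), $|F''|(I_j)\le2F(5\ell_j)/\ell_j$. Since $F$ and $S$ are nondecreasing and $F(8\ell_j)\le\Lambda^3a_j$, we obtain

$$\sup_{I_j}Y+\int_{I_j}|Y'|+\ell_j\,|Y''|(I_j)\le C\sqrt p\,a_j. \tag{10}$$

On $[1,\infty)$ the function $S$ is constant, so $Y-Y(\infty)=F-1$ there. By (18) and (20), for $m=1,2,\dots$,

$$\int_{[m,m+1]}\big(|Y''|+|Y'|+|Y-Y(\infty)|\big)\le4(1-F(m))\le8qe^{-m/q}. \tag{11}$$

*Step 3: the decomposition.* For $j\ge1$ let $\chi_j$ be the hat function which vanishes outside $I_j$, equals $1$ at $2\ell_j$, and is linear on each side of that point. Let $\chi_0(h)=\min\{1,(h-1)_+\}$. These functions sum to $1$ on $(0,\infty)$. Hence

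$$F(h)=\sum_{j\ge0}\varepsilon a_j\big[N(h/\ell_j)+k_j(h)\big],\qquad k_j=\frac{\chi_jY}{\varepsilon a_j}\ge0, \tag{12}$$

and $k_j$ vanishes on $[0,\ell_j]$.

We estimate the norm (15) of $k_j$. For $j\ge1$ we have $|\chi_j'|\le1/\ell_j$, and $|\chi_j''|$ has total mass $3/\ell_j$. The product rule and (10) give $\|k_j\|\le C\sqrt p\,\ell_j$.

For $j=0$, note that (17) and (18) imply $a_0\ge1/C$. Together with (11), $0\le Y\le1$ and $p\ge2q$, this gives $\|k_0\|\le C$.

Thus, once $p$ exceeds a bound depending only on $q$, we have $\|k_j\|\le p\ell_j/28$ for all $j$. Theorem A.4 then applies to every term of (12). By **(a)** and **(d)**, $D_\phi\in\mathcal C_p$.

**(iii)** For $\eta>0$ put

$$\phi(t)=(1-t)^q+\eta\,(1/2-t)_+\qquad\text{for }0\le t\le1,$$

and $\phi(t)=t\phi(1/t)$ for $t>1$. This function is convex and satisfies (1). Condition (4) says that

$$-\frac{\phi'(t)}{\phi(t)}\le\frac{t^{1/q-1}}{1-t^{1/q}}\qquad\text{for almost all }t\in(0,1). \tag{13}$$

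By the strict concavity of $t^{1/q}$, the right-hand side exceeds $q/(1-t)$. The difference tends to infinity at $0$, so it has a positive infimum on $(0,1/2]$. The left-hand side equals $q/(1-t)$ for $t>1/2$, and is at most $q/(1-t)+2^q\eta$ for $t<1/2$. Hence (13) holds for small $\eta$.

Suppose that $D_\phi\in\mathcal C_p$ with $p<2q$. By **(c)** we may assume $p\ge2$. Write $D(x,y)$ for the divergence between $(x,1-x)$ and $(y,1-y)$, and represent it as $\|\xi_x-\xi_y\|_p^p$.

Near $(1/4,1/2)$, the function $D(x,y)$ is the sum of $\eta(y/2-x)_+$ and a smooth function. For $x=1/4$, $x'=x-\delta$, $y=1/2$ and $y'=y-2\delta$, it follows that

$$D(x,y)-D(x',y)-D(x,y')+D(x',y')=-\eta\delta+O(\delta^2).$$

On the other hand, the second derivative of $\|\cdot\|_p^p$ at $\zeta$ is a bilinear form of norm at most $p(p-1)\|\zeta\|_p^{p-2}$, by Hölder's inequality. Since $D$ is bounded, the same mixed difference is

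$$O\big(\|\xi_x-\xi_{x'}\|_p\,\|\xi_y-\xi_{y'}\|_p\big)=O\big(D(x,x')^{1/p}D(y,y')^{1/p}\big)=O(\delta^{2q/p}).$$

As $2q/p>1$, this is a contradiction when $\delta\downarrow0$. □

**Remark 3.** The value of $p_0(q)$ produced by the proof is far larger than $2q$. We have not determined its optimal order of growth.

**Example 2.** Csiszár and Fischer [4] proved that $D_\phi^{1/r}$ is a metric for

$$\phi(t)=(1-t^{1/r})(1-t^{1-1/r}),\qquad r>2.$$

Both parts of Theorem 1 hold for this divergence, with $r$ in place of $\alpha$. The lower bound follows from $\phi(0)-\phi(t)\sim t^{1/r}$.

For the embedding, put $x=u^r$ and $y=v^r$. If $r\le4$, then $K=\psi-|u-v|^r/r$ satisfies

$$-\partial_u\partial_vK=(r-1)\big(u^{r-2}+v^{r-2}-|u-v|^{r-2}\big).$$

This is a multiple of a fractional Brownian covariance, or of $uv$ when $r=4$, so Theorem A.1 (i) applies. If $r>4$, then Theorem A.2 applies with

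$$A(z)=(r-1)\Big[z^{r-2}+\int_0^1\big(s+(1-s)z\big)^{r-2}ds\Big]=1+z+z^2+o(z^2).$$

## APPENDIX

This appendix proves the auxiliary results used in Section 3.

**Theorem A.1.** The following kernels on $(0,\infty)$ are of class $\mathcal C_2$.

**(i)** Every symmetric $C^2$ kernel $K$ which vanishes on the diagonal and for which $-\partial_u\partial_vK$ is positive definite.

**(ii)** The kernel $\max\{x,y\}^bG(|\ln x-\ln y|)$, where $b>0$ and $G(0)=0$, provided that for some $c\ge0$ the function $r(h)=e^{b|h|/2}(c-G(|h|))$ is positive definite on $\mathbb R$.

*Proof.* In both cases we apply **(b)**. For (i) take $B(u,v)=-\frac12\int_1^u\int_1^v\partial_1\partial_2K$. For (ii) take

$$B(x,y)=\tfrac12(xy)^{b/2}\big[r(h)+ce^{-b|h|/2}\big],\qquad h=\ln x-\ln y.$$

For $x\ge y$ this gives $B(x,x)+B(y,y)-2B(x,y)=x^bG(h)$. □

**Theorem A.2.** Let $p\ge4$, and let $\Phi$ on $[0,1]$ satisfy $\Phi(1)=0$ and $-\Phi'(z)=(1-z)A(z)$. Suppose that $A\in C^2[0,1]$, that $A''$ is nondecreasing, and that

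$$A(0)\ge0,\qquad 0\le2A'(0)\le A''(0).$$

Then $w^p\Phi(z)\in\mathcal C_p$, where $w=\max\{u,v\}$ and $z=\min\{u,v\}/w$ for $u,v>0$.

*Proof.* Apply Theorem A.1 (ii) with $b=2$ and $z=e^{-|h|}$. It shows that the kernels

$$w^2(1-z^k)\quad(k\ge1),\qquad w^2\min\{1-z^2,\lambda\}\quad(0<\lambda\le1)$$

are of class $\mathcal C_2$. Indeed, for $c=1$ and $c=\lambda$ respectively, the functions $r$ are

$$e^{-(k-1)|h|}\qquad\text{and}\qquad\big(e^{-|h|}-(1-\lambda)e^{|h|}\big)_+ .$$

The first is positive definite. The second is convex on $(0,\infty)$ and tends to zero, so it is positive definite by Pólya's criterion.

Since $4/p\le1$, the binomial series expresses $(1-z)^{4/p}$ as a positive mixture of the functions $1-z^k$. Also, every continuous concave nondecreasing function $\gamma(\tau)$ on $[0,1]$ with $\gamma(0)=0$ is a positive mixture of the functions $\min\{\tau,\lambda\}$. This applies in particular to $\min\{\tau,\ell\}^{4/p}$. Mixing, and then raising to the power $p/2$ by **(b)**, we obtain

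$$w^p(1-z)^2\in\mathcal C_p,\qquad w^p\min\{1-z^2,\ell\}^2\in\mathcal C_p\quad(0<\ell\le1).$$

Mixing once more gives $w^p\gamma\big((1-z^2)^2\big)\in\mathcal C_p$ for every $\gamma$ as above.

It remains to show that $\Phi(z)-\frac12A(0)(1-z)^2$ has the form $\gamma(\tau)$ with $\tau=(1-z^2)^2$. It vanishes at $\tau=0$, and its derivative with respect to $\tau$ is

$$\frac{A(z)-A(0)}{4(z+z^2)}.$$

The assumptions give $0\le A'(z)\le A'(0)+zA''(z)\le(\frac12+z)A''(z)$. So $A$ is a nondecreasing convex function of $z+z^2$. The displayed quotient is therefore nonnegative and nondecreasing in $z$, hence nonincreasing in $\tau$. □

The use of expanding graphs to obstruct embeddings into $L_p$ goes back to Linial, London and Rabinovich [11] and to Matoušek [12]. We need a mixing inequality with the exact exponent $1/p$.

**Theorem A.3.** Let $p\ge2$. Let $M$ be the $n\times n$ incidence matrix of a projective plane with $s$ points on each line, and put $W_{ij}=M_{ij}/s-1/n$. If $\xi_i,\zeta_j\in L_p$ have norms at most $\rho$, then

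$$\Big|\frac1n\sum_{i,j}W_{ij}\|\xi_i-\zeta_j\|_p^p\Big|\le C_p\,\rho^ps^{-1/p}, \tag{14}$$

where $C_p$ depends only on $p$.

*Proof.* The rows and columns of $W$ sum to zero. The matrix $MM^{\mathsf T}$ is $(s-1)I$ plus the all-ones matrix, so $W$ has norm at most $s^{-1/2}$ on $\ell_2^n$. Its norm on $\ell_\infty^n$ is at most $2$. By the Riesz–Thorin theorem, its norm on complex $\ell_p^n$ is at most $2s^{-1/p}$. The same holds for $W^{\mathsf T}$.

For real $a,b$ put $k(a,b)=|a-b|^p-|a|^p-|b|^p$. This vanishes if $ab=0$. Otherwise, with $\sigma=\operatorname{sign}(ab)$,

$$k(a,b)=\big(|a||b|^{p-1}+|a|^{p-1}|b|\big)\,r_\sigma(\ln|a|-\ln|b|),$$

where

$$r_\sigma(h)=\frac{(1-\sigma z)^p-1-z^p}{z+z^{p-1}},\qquad z=e^{-|h|}.$$

If $p=2$, then $r_\sigma=-\sigma$. If $p>2$, then $r_\sigma+\sigma p$ is Lipschitz and decays exponentially together with its derivative. It therefore belongs to the Sobolev space $H^1(\mathbb R)$ and has an integrable Fourier transform. In both cases

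$$r_\sigma(h)=\int e^{\mathrm i\omega h}\,d\nu_\sigma(\omega)$$

for a finite complex measure $\nu_\sigma$.

For $a,b\in\mathbb R^n$ we have $\sum W_{ij}|a_i-b_j|^p=\sum W_{ij}k(a_i,b_j)$. Split this sum according to the signs of $a_i$ and $b_j$. It becomes a finite sum of $\nu_{\pm1}$-integrals of the expressions

$$\sum_{i,j}W_{ij}\,|a_i|^{1+\mathrm i\omega}\,\mathbb I(\pm a_i>0)\,|b_j|^{p-1-\mathrm i\omega}\,\mathbb I(\pm b_j>0),$$

and of the same expressions with the exponents $1$ and $p-1$ interchanged. By Hölder's inequality and the operator bounds, each has modulus at most $2s^{-1/p}(\|a\|_p^p+\|b\|_p^p)$. Apply this pointwise to the values of $\xi_i,\zeta_j$ and integrate to obtain (14). □

**Theorem A.4.** Let $p\ge4$, $0<\ell\le1$ and $N(s)=[1-(1-s)_+^2]^{p/2}$. Let $k\ge0$ be a locally Lipschitz function on $[0,\infty)$ which vanishes on $[0,\ell]$ and has a finite limit $k(\infty)$. Suppose that its distributional derivative $k''$ is a measure and that

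$$\|k\|:=\int_{[\ell,\infty)}h^2e^{h/p}\big(|k''|+|k'|+|k-k(\infty)|\big)\le\frac{p\ell}{28}. \tag{15}$$

Then the kernel $\max\{x,y\}\,[N(h/\ell)+k(h)]$, where $h=|\ln x-\ln y|$, is of class $\mathcal C_p$ on $(0,\infty)$.

*Proof.* Put $U=(1+k)^{2/p}$ and $c=U(\infty)\ge1$. Then

$$G(h):=[N(h/\ell)+k(h)]^{2/p}=U(h)-(1-h/\ell)_+^2.$$

By **(b)** and Theorem A.1 (ii) with $b=2/p$, it suffices to show that the even extension of $r(h)=e^{h/p}(c-G(h))$ is positive definite.

By (15), the functions $r$ and $r'$ are integrable on $(0,\infty)$, and $r''$ is a finite measure there. Two integrations by parts give

$$\omega^2\int_0^\infty r(h)\cos\omega h\,dh=\int_{(0,\infty)}(1-\cos\omega h)\,r''(dh). \tag{16}$$

On $(0,\ell)$ we have $c-G=c-1+(1-h/\ell)^2$, and so

$$r''\ge\frac2{\ell^2}-\frac4{p\ell}\ge\frac1{\ell^2}.$$

Put $m=\min\{1,\omega^2\ell^2\}$. Since $1-(\sin t)/t\ge\min\{1,t^2\}/7$, the interval $(0,\ell)$ contributes at least $m/(7\ell)$ to (16).

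On $[0,\infty)$ the function $t\mapsto(1+t)^{2/p}$ is increasing and concave, with derivative at most $2/p$. Therefore

$$U''\le\tfrac2p|k''|,\qquad |U'|\le\tfrac2p|k'|,\qquad |c-U|\le\tfrac2p|k-k(\infty)|.$$

The term $(1-h/\ell)_+^2$ is $C^1$ and produces no atom at $\ell$. It follows that on $[\ell,\infty)$,

$$r''\ge-\tfrac2p\,e^{h/p}\big(|k''|+|k'|+|k-k(\infty)|\big).$$

There we also have $1-\cos\omega h\le2m\,h^2/\ell^2$. So $[\ell,\infty)$ contributes at least

$$-\frac{4m\|k\|}{p\ell^2}\ge-\frac m{7\ell}$$

to (16). The even extension of $r$ is thus continuous and integrable with a nonnegative Fourier transform. Hence it is positive definite. □

The first two bounds below are elementary relatives of necessary conditions in [10] and [5].

**Theorem A.5.** Let $\phi$ satisfy (1) with $\phi(0)=1$, and let $D_\phi^{1/q}$ be a metric on $\mathbb P$, where $q\ge1$. Then the increasing function $F(h)=\phi(e^{-h})$ satisfies

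$$F(2h)\le\Lambda F(h),\qquad\Lambda=2^{q+1}, \tag{17}$$

$$1-F(h)\le2qe^{-h/q}, \tag{18}$$

$$F(h/2)\le\tfrac23F(h)\qquad\text{for }0<h\le1, \tag{19}$$

$$|F''|([a,b])\le\frac2\delta\,[F(b+\delta)-F(a)]\qquad\text{for }0<a<b,\ 0<\delta\le1. \tag{20}$$

*Proof.* Let $t=e^{-h}$ and $Z=1+t+t^2$. Consider

$$P=(1,t,t^2)/Z,\qquad R=(t,1,t^2)/Z,\qquad Q=(t^2,1,t)/Z.$$

Then $D_\phi(P,Q)\ge\phi(t^2)/Z$, while $D_\phi(P,R)$ and $D_\phi(R,Q)$ are at most $2\phi(t)/Z$. The triangle inequality gives (17).

Next take $P=(1,0)$, $R=(t,1-t)$ and $Q=(0,1)$. Then

$$D_\phi(P,Q)=2,\qquad D_\phi(P,R)\le1+\phi(t),\qquad D_\phi(R,Q)=t+\phi(1-t)\le2t.$$

Hence $(1+\phi(t))/2\ge(1-t^{1/q})^q\ge1-qt^{1/q}$, which is (18).

By convexity, $\phi(t)/(1-t)$ is nonincreasing on $(0,1)$. So $F(h/2)/F(h)\le1/(1+e^{-h/2})$, which implies (19).

Finally, $e^hF'(h)=-\phi'(e^{-h})$ is nonnegative and nondecreasing. This has two consequences. First, $F''\ge-F'$, so $|F''|\le F''+2F'$ and

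$$|F''|([a,b])\le F'(b+)+2[F(b)-F(a)].$$

Second,

$$F(b+\delta)-F(b)\ge(1-e^{-\delta})F'(b+)\ge\frac\delta2\,F'(b+).$$

Together these give (20). □
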